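\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\Pb}{\overline{P}}

\begin{document}
\title{Ising Model Approximation in Unsupervised Ensemble Learning:\\ a Counterexample and a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ensemble of binary classifiers and the unknown true label can be described jointly by an Ising model with one hidden node, whose neighbors are called experts. The main theorem of Zhang and Cai (2018) asserts that the law of the observed classifiers has a unique best Ising approximation in Kullback--Leibler divergence, and gives a formula for its edge potentials. We show that the formula is false, so the theorem cannot be proved as stated. Three conditionally independent classifiers of accuracy $3/4$ are a counterexample. We then give a short, self-contained proof of a corrected theorem. Existence and uniqueness always hold. The formula is exact for at most two experts, has an explicit replacement for three, and is in general accurate up to a fourth-order error in the potentials at the hidden node. We also determine the graphs on which each part of the formula is valid, and show that the best approximation can have both spurious edges and reversed signs.
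\end{abstract}

\section{Introduction}

Unsupervised ensemble learning combines classifiers without seeing any true labels. The classical model of Dawid and Skene \cite{DS} takes the classifiers to be independent given the label. Zhang and Cai \cite{ZC} allow dependence by placing the classifiers and the label in one Ising model, and they try to find the classifiers adjacent to the label. Their method rests on \cite[Theorem 3.1]{ZC}, which says that the observed law has a unique closest Ising model, with edge potentials given in closed form.

Several classical results bear on this statement. Existence, uniqueness and moment matching for projections onto exponential families are standard; see Csisz\'ar \cite{Cs} and Wainwright and Jordan \cite{WJ}. In zero field, a spin with two or three neighbors can be summed out exactly by the decoration and star--triangle transformations; see Fisher \cite{Fi}. With more neighbors, higher-order interactions appear, as discussed by Bresler et al.\ \cite{BKM}. Beentjes and Khamseh \cite{BK} read effective interactions from conditional odds ratios, a device we also use. Fitting each pair of spins as if it were isolated is the independent-pair approximation, whose inaccuracy was documented by Roudi et al.\ \cite{RTH}. The formula of \cite{ZC} for two experts is the zero-field version of that approximation, applied to a star. More recently, Balasubramanian et al.\ \cite{BPK} showed that weakly coupled latent factors induce an approximately low-rank Ising structure. We know of no earlier correction of \cite{ZC}.

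In this paper we show that \cite[Theorem 3.1]{ZC} is false under its own hypotheses. We therefore do not prove it at its stated strength. We prove its existence and uniqueness assertion in full, and replace its formula by correct statements. The exact part of the corrected theorem needs only compactness, parity and one identity for $\cosh$. These ingredients are classical and we claim no novelty for them. Our contributions are the refutation, an error bound that does not depend on the ensemble size, and the results of Section 4.

Section 2 states the model and the claim. Section 3 contains the counterexample and the corrected theorem. Section 4 examines which parts of the formula survive and what this means for pruning. Proofs are in the Appendix, and none uses a result of \cite{ZC}.

\section{Problem formulation}

Let $f_0\in\{\pm1\}$ be the hidden label and $f=(f_1,\dots,f_p)\in\{\pm1\}^p$ the observed predictions. Their joint law is
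\[
P_{\theta^*}(f_0,f)\propto\exp\{\theta_0^*f_0+f_0\,(a\cdot f)+H(f)\},
\qquad a_s=\theta^*_{0s},\quad H(f)=\sum_{1\le s<t\le p}\theta^*_{st}f_sf_t .
\]
The graph $\mathcal G$ on $\{0,\dots,p\}$ has an edge wherever the potential $\theta^*_{st}$ is nonzero. The expert set is $\N_0=\{s:a_s\ne0\}$, and $d_0=|\N_0|$. The hypotheses in \cite{ZC} are:
\begin{itemize}
\item[(G1)] Every observed node has degree at most $d_0-2$.
\item[(G2)] Every path from a non-expert to node $0$ passes through an expert.
\item[(G3)] No two experts are adjacent.
\end{itemize}
An expert has degree at least one, so (G1) forces $d_0\ge3$. Our theorems do not need these hypotheses, and our counterexamples satisfy them.

Summing over $f_0$ gives the observed law $\Pt$. We also use its symmetrization $\Pb$:
\begin{equation}\label{eq:marg}
\Pt(f)\propto e^{H(f)}\cosh(\theta_0^*+a\cdot f),\qquad
\Pb(f)=\frac{\Pt(f)+\Pt(-f)}2\propto e^{H(f)}\cosh(a\cdot f).
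\end{equation}
Thus $\Pb$ is the observed law for $\theta_0^*=0$, and it has the same moments $\E[f_sf_t]$ as $\Pt$.

Call a function \emph{quadratic} if it is a linear combination of $1$ and the products $f_sf_t$. As in \cite{ZC}, the approximating \emph{Ising models} are the laws with quadratic logarithm,
\[
Q_\theta(f)=\exp\Big\{\sum_{1\le s<t\le p}\theta_{st}f_sf_t-A(\theta)\Big\}.
\]
Write $D$ for Kullback--Leibler divergence. Then \cite[Theorem 3.1]{ZC} makes two assertions:
\begin{itemize}
\item[(1)] $D(\Pt\|Q_\theta)$ has a unique minimizer $\tilde\theta$.
\item[(2)] The minimizer is
\[
\tilde\theta_{st}=\begin{cases}
\theta^*_{st}&\text{if }\{s,t\}\not\subseteq\N_0,\\[4pt]
\dfrac12\log\dfrac{\sum_{\sigma,\tau=\pm1}e^{\sigma(a_s+a_t)+\tau\theta_0^*}}{\sum_{\sigma,\tau=\pm1}e^{\sigma(a_s-a_t)+\tau\theta_0^*}}&\text{if }\{s,t\}\subseteq\N_0.
\end{cases}
\]
\end{itemize}
A factor $4\cosh\theta_0^*$ cancels in the fraction. Under (G3), assertion (2) therefore says that $\tilde\theta=\theta^\circ$, where
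\begin{equation}\label{eq:claim}
\theta^\circ_{st}:=\theta^*_{st}+\frac12\log\frac{\cosh(a_s+a_t)}{\cosh(a_s-a_t)} .
\end{equation}

\section{Ising model approximation}

\subsection{A counterexample}

Take $p=3$, $\theta_0^*=0$, $H=0$ and $a_1=a_2=a_3=\frac12\log3$. The graph is a star with three leaves, so (G1)--(G3) hold. The label is a fair sign, and each classifier is independently correct with probability $3/4$. Each of the two unanimous outcomes has probability $7/32$, and each of the other six has probability $3/32$. The sum $f_1f_2+f_1f_3+f_2f_3$ equals $3$ on the former and $-1$ on the latter. Hence $\Pt$ is itself an Ising model, and is its own best approximation. For every pair,
\[
\tilde\theta_{st}=\frac14\log\frac73,\qquad\text{whereas}\qquad
\theta^\circ_{st}=\frac12\log\frac53=\frac14\log\frac{25}9 .
\]
So assertion (2) is false. Since the fit is exact, reversing the arguments of $D$ or allowing external fields does not change this conclusion.

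\begin{rmk}
The proof of \cite[Lemma 3.1]{ZC}, which is reused for the theorem, relies on the identity $\E_{Q_\theta}[f_sf_t]=\tanh\theta_{st}$. This holds on the edges of a forest but fails in general on a cycle, and removing the hidden node joins the experts into a clique. In the example, $\E_{Q_{\theta^\circ}}[f_1f_2]=4/13$, while $\tanh\theta^\circ_{12}=1/4$.
\end{rmk}

\subsection{The corrected theorem}

For a function $g$ on $\{\pm1\}^p$ put
\[
\Delta_{st}g=\frac14\sum_{f_s,f_t=\pm1}f_sf_t\,g(f),
\]
a function of the remaining coordinates. For a positive law $P$, the quantity $4\Delta_{st}\log P$ is the log odds ratio of $f_s$ and $f_t$ given those coordinates. In particular $\Delta_{st}\log Q_\theta=\theta_{st}$. The first lemma is the classical projection theorem \cite{Cs,WJ}, and the second computes the odds ratios of $\Pt$.

\begin{lemma}\label{lem:proj}
For any strictly positive law $P$ on $\{\pm1\}^p$, the divergence $D(P\|Q_\theta)$ has a unique minimizer $\tilde\theta$. It is the only solution of the moment equations
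\begin{equation}\label{eq:mom}
\E_{Q_{\tilde\theta}}[f_sf_t]=\E_P[f_sf_t],\qquad 1\le s<t\le p,
\end{equation}
and for every $\theta$,
\begin{equation}\label{eq:pyth}
D(P\|Q_\theta)-D(P\|Q_{\tilde\theta})=D(Q_{\tilde\theta}\|Q_\theta).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:odds}
Define
\[
J_{st}(z)=\frac14\log\frac{\cosh2z+\cosh(2a_s+2a_t)}{\cosh2z+\cosh(2a_s-2a_t)} .
\]
Then
\[
\Delta_{st}\log\Pt=\theta^*_{st}+J_{st}\Big(\theta_0^*+\sum_{r\ne s,t}a_rf_r\Big),
\qquad \theta^\circ_{st}=\theta^*_{st}+J_{st}(0).
\]
If $a_sa_t=0$, then $J_{st}\equiv0$. Otherwise $J_{st}(z)$ has the sign of $a_sa_t$, and $|J_{st}(z)|$ is strictly decreasing in $|z|$.
\end{lemma}

So \eqref{eq:claim} is what one gets by ignoring the field that the other experts exert on the hidden node. From now on $\tilde\theta$ is the minimizer for $P=\Pt$.

\begin{theorem}\label{thm:main}
For every $\theta^*$ the following hold.
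\begin{itemize}
\item[(a)] $\Pt$ has a unique best Ising approximation $Q_{\tilde\theta}$. It is determined by \eqref{eq:mom} and does not depend on $\theta_0^*$.
\item[(b)] If $d_0\le3$, then $Q_{\tilde\theta}=\Pb$ and
\[
\tilde\theta_{st}=\theta^*_{st}+J_{st}\Big(\sum_{r\ne s,t}a_r\Big).
\]
Hence $\tilde\theta=\theta^\circ$ if $d_0\le2$, while $\tilde\theta_{st}\ne\theta^\circ_{st}$ for every pair of experts if $d_0=3$.
\item[(c)] Let $\varepsilon=\sum_s|a_s|$ and $w=\max_s\sum_{t\ne s}|\theta^\circ_{st}|$. For any $d_0$,
\[
0\le D(\Pt\|Q_{\theta^\circ})-D(\Pt\|Q_{\tilde\theta})\le\varepsilon^8/128 .
\]
If $e^{4w}\varepsilon^4\le2$, then also $\max_{s<t}|\tilde\theta_{st}-\theta^\circ_{st}|\le e^{4w}\varepsilon^4/4$.
\end{itemize}
\end{theorem}

The order $\varepsilon^4$ cannot be improved. For three experts with $a_s=b$, part (b) gives
\[
\theta^\circ_{st}-\tilde\theta_{st}=\frac12\log\cosh2b-\frac14\log\frac{\cosh3b}{\cosh b}=b^4+O(b^6).
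\]
For $d_0\ge4$ we give no closed form for $\tilde\theta$.

\section{Edge potential correctness}

\subsection{Values}

We now treat the two lines of assertion (2) separately. Fix the graph $\mathcal G$. A \emph{block} is a connected component of the subgraph induced on the observed non-experts. ``Almost all'' refers to Lebesgue measure on the potentials of the edges of $\mathcal G$.

\begin{theorem}\label{thm:graph}
For every graph $\mathcal G$ the following hold.
\begin{itemize}
\item[(a)] If $d_0\ge3$, then for almost all potentials, $\tilde\theta_{st}\ne\theta^\circ_{st}$ for every pair of experts.
\item[(b)] Suppose that $d_0\le3$, or that each block is adjacent to at most two experts. Then for all potentials, $\tilde\theta_{st}=\theta^*_{st}$ whenever $\{s,t\}\not\subseteq\N_0$.
\item[(c)] Otherwise, choose a block $C$, three experts adjacent to it, and any fourth expert $t$. There is an $r\in C$ such that $\tilde\theta_{rt}\ne\theta^*_{rt}$ for almost all potentials.
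\end{itemize}
\end{theorem}

By (a), assertion (2) fails almost everywhere on every graph allowed by (G1). Parts (b) and (c) say exactly which graphs make its first line valid. The condition on blocks, and the factorization used to prove (b), are in the spirit of the collapsibility criterion of Asmussen and Edwards \cite{AE}.

For example, in \cite[Figure 2.1]{ZC} node $8$ forms a block adjacent to experts $2,3,5$. For almost all potentials the best approximation also joins it to experts $1$ and $4$, although neither edge is in $\mathcal G$.

The simulations in \cite{ZC} use $a_s=\pm1$ for all experts. Such potentials form a null set, so we treat them separately.

\begin{proposition}\label{prop:equal}
If $d_0\ge3$ and $|a_s|$ is the same for all experts, then $\tilde\theta\ne\theta^\circ$, whatever the other potentials are.
\end{proposition}

We do not decide whether $\tilde\theta=\theta^\circ$ can occur at other exceptional potentials with $d_0\ge4$.

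\subsection{Signs}

In \cite[Proposition 1]{ZC} it is deduced from the formula that $\tilde\theta_{st}$ has the sign of $a_sa_t$ for any two experts. This is true of $\theta^\circ$. It is false for the best approximation, even on a star.

\begin{proposition}\label{prop:sign}
Let $p=n+2$ with $n>27$, and let $H=0$. Put $\tanh a_1=\tanh a_2=1/\sqrt2$ and $\tanh a_s=\sqrt{27/n}$ for $s\ge3$. Then (G1)--(G3) hold and all $a_s$ are positive, but
\[
\lim_{n\to\infty}\tilde\theta_{12}=\frac12\log3-\frac35<0 .
\]
\end{proposition}

\subsection{Consequences for the pruning step}

The neighborhoods used in \cite{ZC} are correct for $\Pt$ itself, although they can be wrong for $Q_{\tilde\theta}$. Under (G3), Lemma \ref{lem:odds} shows that two observed nodes are dependent given the other observed nodes exactly when they are adjacent in $\mathcal G$ or are both experts. Under (G1), experts have degree at least $d_0-1$ in this dependence graph, and non-experts have degree at most $d_0-2$. After sorting by decreasing degree, the node in position $i$ is therefore an expert exactly when its degree is at least $i-1$. This is the counting argument behind \cite[Theorem 3.3]{ZC}, and it shows that $\N_0$ remains identifiable.

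The sampling guarantee \cite[Theorem 3.2]{ZC} is inferred from Ravikumar et al.\ \cite{RWL}, who assume that the data come from an Ising model. If $d_0\ge4$ and $s,t$ are experts, the argument of $J_{st}$ in Lemma \ref{lem:odds} takes at least three values, hence at least two absolute values. So $\Delta_{st}\log\Pt$ is not constant and $\Pt$ is not an Ising model. That guarantee needs a separate argument, and we neither prove nor refute it.

\appendix
\section{Appendix}

Every function of finitely many signs has a unique multilinear expansion. A function that is even under $f\mapsto-f$ has only terms of even degree, and an odd function has only terms of odd degree. This gives the following parity fact.
\begin{itemize}
\item[(P)] An even function of at most three signs is quadratic. An odd function of at most two signs is linear.
\end{itemize}

\subsection{Proof for Lemma \ref{lem:proj}}
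\begin{proof}
Up to a constant, $D(P\|Q_\theta)$ equals $\ell(\theta)=-\sum_fP(f)\log Q_\theta(f)$, a sum of nonnegative terms. On the closed set $\{\ell\le\ell(0)\}$ we thus have $|\log Q_\theta(f)|\le\ell(0)/P(f)$, so every $\theta_{st}=\Delta_{st}\log Q_\theta$ is bounded. Hence a minimizer exists. The gradient of $\ell$ vanishes there, which is \eqref{eq:mom}.

Let $\tilde\theta$ be any solution of \eqref{eq:mom}. The quadratic function $\log(Q_{\tilde\theta}/Q_\theta)$ has the same mean under $P$ and $Q_{\tilde\theta}$, which is \eqref{eq:pyth}. The right side of \eqref{eq:pyth} is positive unless $Q_\theta=Q_{\tilde\theta}$, that is, unless $\theta=\tilde\theta$. So $\tilde\theta$ is the only minimizer.
\end{proof}

\subsection{Proof for Lemma \ref{lem:odds}}
\begin{proof}
Put $z=\theta_0^*+\sum_{r\ne s,t}a_rf_r$. By \eqref{eq:marg},
\[
\Delta_{st}\log\Pt=\theta^*_{st}+\frac14\log
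\frac{\cosh(z+a_s+a_t)\cosh(z-a_s-a_t)}{\cosh(z+a_s-a_t)\cosh(z-a_s+a_t)} .
\]
The last term is $J_{st}(z)$, because $2\cosh(z+y)\cosh(z-y)=\cosh2z+\cosh2y$. At $z=0$ the right side is \eqref{eq:claim}. The remaining claims follow from
\[
e^{4J_{st}(z)}=1+\frac{2\sinh2a_s\,\sinh2a_t}{\cosh2z+\cosh(2a_s-2a_t)} .\qedhere
\]
\end{proof}

\subsection{Proof for Theorem \ref{thm:main}}
\begin{proof}
(a) Apply Lemma \ref{lem:proj}. The laws $\Pt$ and $\Pb$ have the same moment equations, and $\Pb$ does not involve $\theta_0^*$.

(b) By (P), $\log\cosh(a\cdot f)$ is quadratic. So $\Pb$ is an Ising model, and it solves \eqref{eq:mom}. Evaluate $\tilde\theta_{st}=\Delta_{st}\log\Pb$ at $f=(1,\dots,1)$, using Lemma \ref{lem:odds} with $\theta_0^*=0$. For two experts $s,t$, the sum $\sum_{r\ne s,t}a_r$ is zero if $d_0=2$ and nonzero if $d_0=3$. The same lemma then gives the comparison with $\theta^\circ$.

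(c) Let $\rho(z)=z^2/2-\log\cosh z$. This function is even, $\rho(0)=0$, and $0\le\rho'(z)=z-\tanh z\le z^3/3$ for $z\ge0$. By \eqref{eq:marg} and \eqref{eq:claim}, we have $\Pb\propto Q_{\theta^\circ}e^{\phi}$ with
\[
\phi(f)=-\rho(a\cdot f)+\frac12\sum_{s<t}\big[\rho(a_s+a_t)-\rho(a_s-a_t)\big]f_sf_t .
\]
The first term lies in $[-\varepsilon^4/12,0]$. The second has absolute value at most
\[
\frac1{24}\sum_{s<t}\big|(a_s+a_t)^4-(a_s-a_t)^4\big|
=\frac13\sum_{s\ne t}|a_s|^3|a_t|\le\frac{\varepsilon^4}{12}.
\]
So $\phi$ takes values in an interval of length $\delta=\varepsilon^4/4$, and its variance under any law is at most $\delta^2/4$. For $\Lambda(u)=\log\E_{Q_{\theta^\circ}}e^{u\phi}$, the derivative $\Lambda''(u)$ is such a variance. Using \eqref{eq:pyth} for $\Pb$,
\[
D(Q_{\tilde\theta}\|Q_{\theta^\circ})\le D(\Pb\|Q_{\theta^\circ})
=\Lambda'(1)-\Lambda(1)=\int_0^1u\Lambda''(u)\,du\le\frac{\delta^2}8 .
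\]
Now \eqref{eq:pyth} for $\Pt$ gives the first bound.

Fix $s,t$. By the chain rule for divergence, there is a value of the other coordinates at which the conditional laws $\tilde q,q^\circ$ of $(f_s,f_t)$ under $Q_{\tilde\theta},Q_{\theta^\circ}$ satisfy $D(\tilde q\|q^\circ)\le\delta^2/8$. Pinsker's inequality gives
\[
\|\tilde q-q^\circ\|_1\le\sqrt{2D(\tilde q\|q^\circ)}\le\delta/2,
\]
so corresponding entries differ by at most $\delta/4$. The terms of $\log Q_{\theta^\circ}$ involving $f_s$ or $f_t$ total at most $2w$ in absolute value, so each entry of $q^\circ$ is at least $e^{-4w}/4$. If $e^{4w}\varepsilon^4\le2$, then $\delta/4\le e^{-4w}/8$, and all entries of both laws are at least $e^{-4w}/8$. Therefore
\[
|\tilde\theta_{st}-\theta^\circ_{st}|=|\Delta_{st}(\log\tilde q-\log q^\circ)|
\le\tfrac14\cdot8e^{4w}\|\tilde q-q^\circ\|_1\le e^{4w}\delta .\qedhere
\]
\end{proof}

\subsection{Proof for Theorem \ref{thm:graph}}
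\begin{proof}
Let the potentials on the edges of $\mathcal G$ range over all real values, zero included. The Jacobian of the left side of \eqref{eq:mom} is the covariance matrix of the products $f_sf_t$. It is positive definite, because $Q_{\tilde\theta}$ has full support and no nontrivial combination of these products is constant. By uniqueness and the analytic implicit function theorem, $\tilde\theta$ is a real analytic function of the potentials. So is $\theta^\circ$. A real analytic function on $\mathbb R^m$ that is not identically zero vanishes only on a null set \cite{Mi}. For each inequality in (a) and (c), it therefore suffices to find one point at which it holds.

(a) Given experts $s,t$, keep $a_s$, $a_t$ and one other $a_r$ nonzero, set the rest of $a$ to zero, and apply Theorem \ref{thm:main}(b).

(b) The case $d_0\le3$ follows from Theorem \ref{thm:main}(b). Suppose that each block is adjacent to at most two experts. Under $\Pb$, the law of the non-experts given the experts is $e^H/Z$, where $Z=Z(f_{\N_0})$ is the sum of $e^H$ over the non-experts. The blocks are independent under this conditional law. The function $Z$ has one factor for each block and for each edge between experts. Each factor is a positive even function of at most two signs, so $\log Z$ is quadratic by (P).

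Let $R$ be the best Ising approximation to the law of $f_{\N_0}$ under $\Pb$, and put $Q=Re^H/Z$. This is an Ising model with potential $\theta^*_{st}$ on every pair containing a non-expert. It remains to check \eqref{eq:mom} for $Q$.

The function $\E[f_sf_t\mid f_{\N_0}]$ is the same under $Q$ and $\Pb$. If $s,t$ lie in one block, it is an even function of at most two signs. Otherwise it equals $\E[f_s\mid f_{\N_0}]\,\E[f_t\mid f_{\N_0}]$, and each factor is an odd function of at most two signs. In both cases it is quadratic by (P). By the choice of $R$, it has the same mean under $Q$ and $\Pb$.

(c) Number the three experts $1,2,3$, and let $t=4$. Attach $1,2,3$ as leaves to a spanning tree of $C$. The smallest subtree containing them consists of three paths from a node $c\in C$, disjoint apart from $c$. Let $T\subseteq C$ be its set of non-experts. On each path choose potentials whose hyperbolic tangents have product $\tanh1$. Set $a_1=\dots=a_4=1$, and set all other potentials to zero. Nodes left isolated are independent fair signs under $\Pb$, and by \eqref{eq:mom} also under $Q_{\tilde\theta}$, so we discard them.

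Suppose that $\tilde\theta_{r4}=0$ for every $r\in T$. Then each of $\Pb$ and $Q_{\tilde\theta}$ is the exponential of a quadratic function of $(f_T,f_1,f_2,f_3)$, multiplied by a positive even function of $(f_1,\dots,f_4)$. So under both laws $f_T$ is independent of $f_4$ given $f_1,f_2,f_3$. Summing over $f_4$ and using (P) shows that both marginals on $T\cup\{1,2,3\}$ are Ising models. They have the same pair moments, so they coincide by Lemma \ref{lem:proj}. Hence $\Pb$ and $Q_{\tilde\theta}$ give the same law to $f_T$ conditionally on $f_1,\dots,f_4$.

Under $\Pb$, summing over the interior of the path from $c$ to $s$ leaves a factor proportional to $1+f_cf_s\tanh1$, and hence to $e^{f_cf_s}$. Thus under both laws
\[
\E[f_c\mid f_1,\dots,f_4]=\tanh(f_1+f_2+f_3)=\alpha(f_1+f_2+f_3)+\beta f_1f_2f_3,
\]
with $\alpha=(\tanh3+\tanh1)/4$ and $\beta=(\tanh3-3\tanh1)/4\ne0$. Multiply by $f_4$ and take means. By \eqref{eq:mom}, the two laws give the same mean to $f_1f_2f_3f_4$. Their odd moments vanish, so all moments of $(f_1,\dots,f_4)$ agree. Together with the equal conditional laws, this gives $\Pb=Q_{\tilde\theta}$.

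But $\Delta_{12}\log\Pb$ takes the distinct values $J_{12}(0)$ and $J_{12}(2)$, so $\Pb$ is not an Ising model. This contradiction shows that $\tilde\theta_{r4}\ne0=\theta^*_{r4}$ for some $r\in T$.
\end{proof}

\subsection{Proof for Proposition \ref{prop:equal}}
\begin{proof}
Let $b$ be the common value of $|a_s|$ and put $m=(a\cdot f)/b$, a sum of $d_0$ signs. By \eqref{eq:marg} and \eqref{eq:claim},
\[
Q_{\theta^\circ}\propto\Pb\,e^{g(m^2)},\qquad g(y)=\frac y4\log\cosh2b-\log\cosh(b\sqrt y).
\]
Since $\tanh z/z$ is strictly decreasing for $z>0$, the function $g$ is strictly convex. Also $g(0)=g(4)=0$. So $g(1)<0$, and $g$ is strictly increasing on $[4,\infty)$. The values of $m^2$ are either $0,4,16,\dots,d_0^2$ or $1,9,\dots,d_0^2$. On either set $g$ is nondecreasing, and it is nonconstant because $d_0\ge3$. Hence $m^2$ and $e^{g(m^2)}$ have positive covariance under $\Pb$, that is, $\E_{Q_{\theta^\circ}}[m^2]>\E_{\Pb}[m^2]$. As $m^2$ is quadratic, $\theta^\circ$ violates \eqref{eq:mom}.
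\end{proof}

\subsection{Proof for Proposition \ref{prop:sign}}
\begin{proof}
Put $W=f_1+f_2$ and $S=n^{-1/2}\sum_{s\ge3}f_s$. On a star, $\E[f_sf_t]=\tanh a_s\tanh a_t$. So under $\Pt$,
\[
\E[f_1f_2]=\tfrac12,\qquad\E[WS]=3\sqrt6,\qquad\E[S^2]=28-27/n .
\]
By uniqueness, $\tilde\theta$ is invariant under exchanging nodes $1,2$ and under permuting the other nodes. Hence $Q_{\tilde\theta}\propto\exp\{jf_1f_2+kWS+\gamma S^2\}$, where $j=\tilde\theta_{12}$ and $(j,k,\gamma)$ minimizes the convex function
\[
F_n(j,k,\gamma)=\log\E_U\exp\{jf_1f_2+kWS+\gamma S^2\}-\frac j2-3\sqrt6\,k-\Big(28-\frac{27}n\Big)\gamma .
\]
Here $U$ is the uniform law. Under $U$, the variable $S$ is independent of $(f_1,f_2)$ and converges in law to a standard normal variable. For $\gamma<1/2$, Hoeffding's bound $U(|S|>z)\le2e^{-z^2/2}$ makes the exponentials uniformly integrable. Put $v=1/(1-2\gamma)$ and $\eta=j+vk^2$. The Gaussian integral and the identity $W^2/2=1+f_1f_2$ show that $F_n$ converges pointwise on $\{\gamma<1/2\}$ to
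\begin{align*}
F&=\tfrac12\log v+vk^2+\log\cosh\eta-\tfrac j2-3\sqrt6\,k-28\gamma\\
&=\Big(\log\cosh\eta-\frac\eta2\Big)+\frac3{2v}\big(vk-\sqrt6\big)^2+\Big(\frac12\log v+\frac5v\Big)-14 .
\end{align*}
The unique minimizer of $F$ has $\eta=\frac12\log3$, $vk=\sqrt6$ and $v=10$. There $j=\frac12\log3-\frac35$.

Finite convex functions that converge pointwise to a finite limit on an open convex set converge uniformly on its compact subsets \cite[Theorem 10.8]{Ro}. Take any small ball centered at the minimizer of $F$. For large $n$, the function $F_n$ is larger everywhere on the boundary of the ball than at its center, so by convexity the minimizer of $F_n$ lies inside the ball. Thus $\tilde\theta_{12}\to\frac12\log3-\frac35$, which is negative because $\log3<6/5$.
\end{proof}

\end{document}
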